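# Exact Equilibria for Competing Agents with Volatility Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge2$ firms with exponential utilities, each controlling the hidden drift and the volatility of its own output, as in the regulation model of Aïd, Kemper and Touzi. The game leads to a system of second-order backward SDEs that is coupled through its second-order terms, and whose PDE counterpart need not be parabolic. We solve this system on an arbitrary horizon. We assume bounded investment rates with a Lipschitz static equilibrium, variances in compact subintervals of $(0,\infty)$, and strongly convex $C^1$ volatility costs. Contracts consist of a $C^3_b$ terminal payment and bounded Lipschitz running prices on outputs and quadratic variations. The only further condition concerns a single terminal state: there, some volatility profile must give every firm more than its minmax payoff in a static game. An arbitrarily small local change of the payments achieves this. Under these assumptions the system has exact solutions, the game has subgame-perfect equilibria in pure strategies, and the set of equilibrium payoffs has nonempty interior.

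*JEL classification:* C73, D86, Q28.

*Keywords:* Principal-Multi-Agent Problem, Volatility Control, Second-Order BSDE, Subgame-Perfect Equilibrium.

## 1 Introduction

A regulator who wants less intermittent electricity must pay producers for reducing the volatility of their output. With several producers, she may also index the payment of one firm on the production of another. Aïd, Kemper and Touzi (2023) show that such cross-subsidies arise naturally. A basic question follows: given the contracts, do the firms have an equilibrium?

For one agent, the response to a contract is described by a second-order backward SDE, or 2BSDE (Soner, Touzi and Zhang, 2012; Cvitanić, Possamaï and Touzi, 2018). This extends the representation of Sannikov (2008). For several agents who control only drifts, one obtains a system of ordinary BSDEs (Élie and Possamaï, 2019). For several agents who control volatilities, one needs a system of 2BSDEs. Hubert (2023) meets such systems in hierarchies. Aïd, Kemper and Touzi name them as the missing tool, and work with contracts that are given in Sannikov's form from the start. Chiusolo and Hubert (2024) note that no existence result is available for them.

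The difficulty lies in the cross-payments. The variance chosen by firm $j$ depends on the convexity of its own value, and it multiplies the convexity of the value of firm $i$. This feedback can destroy parabolicity (Section 6).

In this paper we prove global existence for this system. Each firm runs one technology, with bounded investment and with a variance bounded above and away from zero. The contracts combine a smooth bounded terminal payment with state-dependent running prices. We require one strict inequality at one terminal state. For two firms, it suffices that at this state both volatility efforts are interior and each firm is affected by the variance of the other. No smallness, symmetry or monotonicity is imposed on the contracts.

Under these assumptions, and the conditions on costs in Section 2.2, the contracts have an exact Sannikov representation, valid on and off the equilibrium path. Each representation yields a subgame-perfect equilibrium. The representation is never unique, since the possible initial values fill a ball of $\mathbb R^N$.

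The proof has two parts.

* Away from maturity, the promised values can be steered into any neighbourhood of a given continuous graph, whatever the firms do. To show this, we let each firm choose its variance as a best response to its own worst attainable promise. The resulting payoffs turn out to be attainable themselves.
* Near maturity, we build a tube of promises that shrinks onto the contract. Firms caught in a feedback loop can always be given a surplus over their minmax payoffs. Their variances can then be frozen, which restores parabolicity. A surplus at a single state diffuses and gives the tube a positive width everywhere.

The closest existence results concern other situations. Exact equilibria are classical under drift control (Hamadène, Lepeltier and Peng, 1997; Bensoussan and Frehse, 2000). Buckdahn, Cardaliaguet and Rainer (2004) allow controlled volatility, but obtain approximate Nash equilibria with observed controls. Possamaï, Touzi and Zhang (2020) treat zero-sum games. Jackson and Tangpi (2023) and Mou, Zhang and Zhou (2025) treat mean field games under monotonicity. Liu (2020) solves systems of $G$-BSDEs that are coupled through the values only. Feinstein, Rudloff and Zhang (2022) and Qiao and Zhang (2024) study sets of equilibrium values under drift control. Chiusolo and Hubert (2024) and Chiusolo, Hubert, Possamaï and Touzi (2026) let the principal prescribe the quadratic variation. That is a method for designing contracts, whereas here the contracts are given.

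Several of our tools are borrowed. Worst continuation values and self-generating sets come from Abreu (1988) and Abreu, Pearce and Stacchetti (1990). Enforcement along tangent hyperplanes comes from Fudenberg, Levine and Maskin (1994) and Sannikov (2007), and the steering rule from Blackwell (1956). Our treatment of the attainable set follows the stochastic target approach of Soner and Touzi (2002) and the stochastic Perron method of Bayraktar and Sîrbu (2013).

Section 2 sets out the model and Section 3 states the main results. Sections 4 and 5 solve the system away from maturity and near maturity. Section 6 returns to two firms, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Market structure with $N$ firms

### 2.1 Controlled dynamics

Firm $i\in\{1,\dots,N\}$, with $N\ge 2$, chooses an investment rate $a_i$ in a compact interval $A_i$. It also chooses a variance in $S_i=[\underline s_i,\overline s_i]$, where $0<\underline s_i<\overline s_i$. Put $A=\prod A_i$, $S=\prod S_i$, $\underline s=\min_i\underline s_i$ and $\overline s=\max_i\overline s_i$.

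The canonical space consists of the pairs $(X,Q)$ of continuous $\mathbb R^N$-valued paths on $[0,T]$ such that $X_0$ is given and $Q_t=\int_0^t\sigma_u\,du$ with $\sigma_u\in S$. It carries its raw filtration $(\mathcal F_t)$. Let $\mathcal P$ be the set of laws under which
$$dX^i_t=a^i_t\,dt+\sqrt{\sigma^i_t}\,dW^i_t$$
for some progressive $A$-valued process $a$ and some $N$-dimensional Brownian motion $W$. Thus $Q^i=\langle X^i\rangle$ is observed, while $a$ is not. A property holds *quasi-surely* (q.s.) if it holds almost surely under every law in $\mathcal P$.

### 2.2 Cost of effort

Firm $i$ pays the running cost $k_i(a)+c_i(\sigma^i)$. Its utility is $U_i(y)=(1-e^{-\eta_iy})/\eta_i$ with $\eta_i\ge0$, read as $y$ when $\eta_i=0$. We assume throughout:

**(H1)** Each $k_i$ is Lipschitz. The static game with payoffs $z_{ii}a_i-k_i(a)$ has a Nash equilibrium $\hat a(z)\in A$ that is Lipschitz in $z\in\mathbb R^{N\times N}$.

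**(H2)** Each $c_i$ is $C^1$ and strongly convex on $S_i$.

For $\gamma\in\mathbb R^{N\times N}$, the *static volatility game* has payoffs and minmax values
$$f_i(\gamma,s)=\tfrac12\sum_j\gamma_{ij}s_j-c_i(s_i),\qquad m_i(\gamma)=\min_{(s_j)_{j\ne i}}\max_{s_i}f_i(\gamma,s).$$
The best response $\hat s_i(\gamma_{ii})$ does not depend on the other variances. It is Lipschitz, and $\hat s_i(2c_i'(s_i))=s_i$. We write $\hat s(\gamma)$ for the vector of best responses. The Hamiltonians are
$$H_i(z,\gamma)=\overline H_i(z)+f_i(\gamma,\hat s(\gamma)),\qquad \overline H_i(z)=\sum_jz_{ij}\hat a_j(z)-k_i(\hat a(z)).$$

### 2.3 Contracts and equilibria

The vector of payments is
$$\xi=g(X_T)+\Pi_T,\qquad \Pi_t=\int_0^t\pi(u,X_u)\,du+\int_0^t\zeta(u,X_u)\,dX_u+\tfrac12\int_0^tr(u,X_u)\,dQ_u. \tag{2.1}$$
The prices $\pi\in\mathbb R^N$ and $\zeta,r\in\mathbb R^{N\times N}$ are always bounded and Lipschitz. Payments linear in $X$, such as sales revenue, enter through $\zeta$ after an integration by parts.

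The system to be solved is
$$dY^i_t=\sum_jZ^{ij}_t\,dX^j_t+\tfrac12\sum_j\big(\Gamma^{ij}_t+\eta_i(Z^{ij}_t)^2\big)dQ^j_t-H_i(Z_t,\Gamma_t)\,dt,\qquad Y_T=\xi. \tag{2.2}$$
Read forward in time, this is the contract form used by Aïd, Kemper and Touzi (2023, Section 5.1).

**Definition 2.1.** A *solution* of (2.2) is a triple of progressive processes $(Y,Z,\Gamma)$ such that, quasi-surely:

1. the dynamics hold on $[0,T)$, and $Y_t\to\xi$ as $t\uparrow T$;
2. the promise $V=Y-\Pi$ is bounded by a constant;
3. $\Gamma$ is constant on each $[\tau_k,\tau_{k+1})$, for some stopping times $0=\tau_0\le\tau_1\le\cdots$ tending to $T$.

Condition 2 excludes doubling strategies. Condition 3 ensures that the strategies below determine an outcome. We do not require $\Gamma$ to be bounded.

Given a solution, firm $i$ *complies* if it plays $\hat a_i(Z_t)$ and $\hat s_i(\Gamma^{ii}_t)$.

**Proposition 2.2 (Solutions are subgame-perfect equilibria).** *Let $(Y,Z,\Gamma)$ be a solution and $\tau$ a stopping time. Put $K^i_t=Y^i_t-\int_0^t(k_i(a_u)+c_i(\sigma^i_u))\,du$.*

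*(i) Every law in $\mathcal P$, restricted to $\mathcal F_\tau$, has exactly one continuation under which all firms comply after $\tau$.*

*(ii) If all firms other than $i$ comply after $\tau$ under $\mathbb P\in\mathcal P$, then*
$$\mathbb E^{\mathbb P}[U_i(K^i_T)\mid\mathcal F_\tau]\le U_i(K^i_\tau),$$
*with equality if firm $i$ complies as well.*

**Proof.** See Appendix A.1.

The behaviour before $\tau$ is arbitrary, so compliance is a subgame-perfect equilibrium in pure strategies. Its vector of certainty equivalents is $Y_0$.

## 3 Main results

Define the matrix of terminal exposures to variance by
$$G_{ij}(x)=\partial_{jj}g_i(x)+r_{ij}(T,x)-\eta_i\big(\partial_jg_i(x)+\zeta_{ij}(T,x)\big)^2.$$
Our surplus condition is:

**(S)** There are $x_*\in\mathbb R^N$ and $s\in S$ such that $f_i(G(x_*),s)>m_i(G(x_*))$ for every $i$.

The weak inequalities hold automatically at every state, with $s=\hat s(G(x))$. Condition (S) asks for strictness at one state. It holds, for instance, if at some $x_*$ every firm $i$ has a competitor $j$ with $G_{ij}(x_*)\ne0$ and with $\hat s_j(G_{jj}(x_*))$ interior to $S_j$.

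**Theorem 3.1 (Global solvability).** *Assume (H1) and (H2), and let $T>0$ be arbitrary. Let $\xi$ be given by (2.1) with $g\in C^3_b$, and suppose that (S) holds. Then there is a ball in $\mathbb R^N$, of positive radius, every point of which is the initial value $Y_0$ of a solution of (2.2). In particular, the game has exact subgame-perfect equilibria in pure strategies, and the set of their payoffs has nonempty interior.*

**Proof.** See Section 5.2.

**Corollary 3.2 (Density).** *Assume (H1) and (H2). Let $g$ be bounded and uniformly continuous, and let $\varepsilon>0$. There is $\tilde g\in C^3_b$ with $\|\tilde g-g\|_\infty\le\varepsilon$ for which, with the same running prices, the conclusions of Theorem 3.1 hold. If $g\in C^3_b$, then $\tilde g-g$ can be taken of $C^1$-norm at most $\varepsilon$ and supported in any prescribed ball.*

**Proof.** After mollification we may assume $g\in C_b^3$. Take $\psi\in C^\infty_c$ with $D\psi(0)=0$ and $D^2\psi(0)=-I$. Add $b\delta^2\psi((x-x_*)/\delta)$ to every $g_i$. This lowers every entry of $G(x_*)$ by $b$. For large $b$, each firm's best response is its lowest variance, while the worst case for its competitors is its highest variance. So (S) holds. Now take $\delta$ small. ∎

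Thus a regulator can guarantee an exact equilibrium by a negligible change in the payments, made at production levels that may be very unlikely. The same change also produces a continuum of equilibria.

## 4 Solution away from maturity

### 4.1 The controls

Write $p=(t,x)$, and let $\mathrm e_1,\dots,\mathrm e_N$ be the coordinate vectors. Set
$$J_{ij}(p,z)=r_{ij}(p)-\eta_i(z_{ij}+\zeta_{ij}(p))^2,\qquad F(p,z)=\overline H(z+\zeta(p))+\pi(p).$$
With $z=Z-\zeta$, equation (2.2) becomes
$$dV=z\,dX+\big\{\tfrac12(\Gamma-J(p,z))\sigma-f(\Gamma,\hat s(\Gamma))-F(p,z)\big\}dt,\qquad V_T=g(X_T).$$
We view $(z,\Gamma)$ as a control that steers the state $(t,X_t,V_t)$ against all laws in $\mathcal P$.

For an $\mathbb R^N$-valued function $w$, put $\Gamma[w]_{ij}=\partial_{jj}w_i+J_{ij}(p,Dw)$. To *track* $w\in C^{1,2}$ is to choose $z_t=Dw(t,X_t)$. By Itô's formula, $V_t-w(t,X_t)$ is then absolutely continuous. When $\Gamma=\gamma$, its derivative is
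$$\mathcal E[w](p,\gamma,\sigma)=\tfrac12(\gamma-\Gamma[w])\sigma-f(\gamma,\hat s(\gamma))-F(p,Dw)-\partial_tw. \tag{4.1}$$

**Lemma 4.1 (Enforcement).** *Fix $w$, $p$, a unit vector $n$ and $s\in S$. If $n=\mathrm e_i$ for some $i$, assume that $s_i=\hat s_i(\Gamma[w]_{ii})$. Then there is $\gamma$ such that, for all $\sigma\in S$,*
$$n\cdot\mathcal E[w](p,\gamma,\sigma)\ge-n\cdot\{\partial_tw+f(\Gamma[w],s)+F(p,Dw)\}.$$

**Proof.** If $n^\top\gamma=n^\top\Gamma[w]$, the two sides are equal once $s$ is replaced by $\hat s(\gamma)$.

Suppose $n$ has at least two nonzero entries. Set $\gamma_{jj}=2c_j'(s_j)$, so that $\hat s(\gamma)=s$. In each column, adjust one off-diagonal entry to obtain $n^\top\gamma=n^\top\Gamma[w]$.

Suppose $n=\pm\mathrm e_i$. Copy row $i$ from $\Gamma[w]$ and set $\gamma_{jj}=2c'_j(s_j)$ for $j\ne i$. Then $f_i(\Gamma[w],\hat s(\gamma))\ge f_i(\Gamma[w],s)$, which settles $n=-\mathrm e_i$. For $n=\mathrm e_i$, equality holds by assumption. ∎

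### 4.2 The results

In this subsection $g$ is only bounded and continuous, and (S) is not needed. In every control, $\Gamma$ is constant between stopping times and switches finitely often, quasi-surely.

**Proposition 4.2 (Reaching a graph).** *Let $\mathcal T$ be a relatively open subset of $[0,T]\times\mathbb R^N\times\mathbb R^N$ that contains $\{(T,x,g(x)):x\in\mathbb R^N\}$. For every $V_0$ in some ball, there is a control that keeps $V$ bounded and brings the state into $\mathcal T$ at a stopping time, quasi-surely.*

The width of $\mathcal T$ may decay arbitrarily fast as $|x|\to\infty$. We deduce the proposition from a result on bounded cylinders.

Let $C_0$ bound $|f_i(J(p,0),s)+\sum_j\zeta_{ij}(p)a_j-k_i(a)+\pi_i(p)|$ over all arguments. Put $b(t)=\|g\|_\infty+C_0(T-t)$ and $M=b(0)+2$. For an open ball $B$, let $D=[0,T)\times B$ and $\partial D=\overline D\setminus D$.

A Borel set $O\subset\overline D\times\mathbb R^N$ is *winning* for a target $\mathcal T$ if the following holds. For every stopping time $\tau$ and every $\mathcal F_\tau$-measurable $V_\tau$, there is a control that, quasi-surely on $\{(\tau,X_\tau,V_\tau)\in O\}$, brings the state into $\mathcal T$ at a stopping time without leaving $\overline D\times[-M,M]^N$.

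**Proposition 4.3 (Bounded cylinders).** *For each compact $K\subset B$ there are $\kappa>0$ and a modulus of continuity $\omega_K$ with the following property. Let $\phi:\partial D\to\mathbb R^N$ be continuous, with $\phi(T,\cdot)=g$ and $|\phi_i(t,x)|\le b(t)$. Let $\mathcal T\subset\overline D\times\mathbb R^N$ be relatively open. Suppose that $\mathcal T$ contains the graph of $\phi$, as well as the $\varepsilon$-neighbourhood of the part of this graph at $t=T$, where $0<\varepsilon\le1$.*

*Then $\phi$ has a continuous extension $u$ to $\overline D$, with $|u_i|\le b(t)$ and with modulus $\omega_K$ on $[0,T]\times K$, such that*
$$\{(t,x,y):x\in K,\ |y-u(t,x)|<\kappa\varepsilon\}$$
*is winning for $\mathcal T$.*

**Proof.** See Appendix A.2.

The point is that $\kappa$ and $\omega_K$ depend neither on the lateral data nor on the lateral width of the target.

**Proof of Proposition 4.2.** Let $B_k$ be the open ball of radius $k$ about $X_0$. At *level* $k\ge1$ we use $B=B_{k+1}$ and $K=\overline B_k$. By compactness, $\mathcal T$ contains an $\varepsilon$-neighbourhood of the terminal graph over $\overline B_{k+1}$. Let $\varepsilon_k$ be the corresponding number $\kappa\varepsilon$.

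Fix an integer $l$ and put $u^l_{l+1}(t,x)=g(x)$. For $k=l,\dots,1$, let $u^l_k$ be given by Proposition 4.3 at level $k$, with boundary data $u^l_{k+1}$ and target
$$\mathcal T\cup\{|x-X_0|>k,\ |y-u^l_{k+1}(t,x)|<\varepsilon_{k+1}/4\}.$$
By the Arzelà–Ascoli theorem, along a subsequence of $l$ each $u^l_k$ converges uniformly on $[0,T]\times\overline B_k$ to some $u_k$. For each $k$ choose $l(k)>k$ such that $|u^{l(k)}_k-u_k|<\varepsilon_k/2$ and $|u^{l(k)}_{k+1}-u_{k+1}|<\varepsilon_{k+1}/4$ on the respective cylinders.

Suppose the current state satisfies $X\in\overline B_k$ and $|V-u_k|\le\varepsilon_k/2$. Apply the winning control of the problem $(k,l(k))$. It ends either in $\mathcal T$, or at a state with $|X-X_0|>k$ that satisfies the same conditions for $k+1$. Start from any $V_0$ within $\varepsilon_1/2$ of $u_1(0,X_0)$. Every path of $X$ is bounded, so only finitely many levels are used. ∎

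## 5 Solution near maturity

### 5.1 The choice of variances

Let
$$\mathcal V(\gamma)=\{v\in\operatorname{co}f(\gamma,S):v_i\ge m_i(\gamma)\text{ for all }i\}$$
be the convex set of feasible and individually rational payoffs of the static game. We select a point of $\mathcal V(\gamma)$ that depends on $\gamma$ almost as if the variances were fixed. Matrices carry the maximum norm.

**Lemma 5.1 (Selection).** *Let $\mathcal K$ be a compact set of matrices and let $\lambda>0$. There are $\delta>0$, a locally Lipschitz map $\mathsf s:\mathcal K\times\mathbb R^{N\times N}\to S$ and continuous weights $w:\mathcal K\to[1,\infty)^N$ with the following properties. Whenever $G\in\mathcal K$ and $\gamma,\gamma'$ are within $\delta$ of $G$:*

*(a) $f(\gamma,\mathsf s(G,\gamma))\in\mathcal V(\gamma)$;*

*(b) the function $\Psi(G,\gamma)=f(\gamma,\mathsf s(G,\gamma))-\frac12\gamma\,\mathsf s(G,G)$ satisfies*
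$$\max_i\frac{|\Psi_i(G,\gamma)-\Psi_i(G,\gamma')|}{w_i(G)}\le\lambda\max_{i,j}\frac{|\gamma_{ij}-\gamma'_{ij}|}{w_i(G)}.$$

**Proof.** See Appendix A.3.

### 5.2 The results

We now work under the assumptions of Theorem 3.1.

**Proposition 5.2 (Centre of the tube).** *There are $h,\theta,r_0>0$ and $u\in C^{1,2}_b([T-h,T]\times\mathbb R^N)$, with $u(T,\cdot)=g$, such that*
$$v(p):=-\partial_tu-F(p,Du)\in\mathcal V(\Gamma[u](p))\quad\text{for all }p.$$
*When $|x-x_*|\le r_0$, the closed ball of radius $\theta$ about $v(p)$ lies in $\mathcal V(\Gamma[u](p))$.*

**Proof.** See Appendix A.4.

**Proposition 5.3 (Exact delivery).** *Let*
$$\rho(t,x)=\exp\Big(-\Lambda\frac{1+|x-x_*|^2}{T-t}\Big),\qquad \mathcal T=\{T-h<t<T,\ |y-u(p)|<\rho(p)\}.$$
*Take $\Lambda$ large and then $h$ small. From any stopping time at which the state is in $\mathcal T$, there is a control that keeps $|V_t-u(t,X_t)|\le\rho(t,X_t)$ for all later $t<T$. Its component $\Gamma$ is constant between stopping times that do not accumulate before $T$.*

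**Proof.** See Appendix A.5.

**Proof of Theorem 3.1.** We may assume $h\le T$. Apply Proposition 4.2 on the horizon $T'=T-h/2$, with terminal function $u(T',\cdot)$ and with the tube $\mathcal T$ as target. From every $V_0$ in a ball, the state reaches $\mathcal T$. Continue with the control of Proposition 5.3. Then $V$ is bounded, and $V_t\to g(X_T)$ because $\rho\to0$. This gives a solution with $Y_0=V_0$. Proposition 2.2 gives the equilibria. ∎

## 6 The case of two energy producers

Consider the model of Aïd, Kemper and Touzi with zero depreciation and with investment rates restricted to compact intervals. As in their footnote on volatility efforts, impose a small positive lower bound on these efforts.

Their investment costs are $k_i(a)=l_ia_i+\frac12q_ia_i^2+\frac12\epsilon a_1a_2$, with $q_1q_2>\epsilon^2$. The static game has a strongly concave potential, so (H1) holds.

Their two sources of noise reduce to the cost
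$$c_i(s)=\min\Big\{\sum_{l}\Phi_{i,l}(b_l^{-2}-\sigma_{i,l}^{-2}):b_1^2+b_2^2=s\Big\},$$
where each $b_l$ ranges between its lower bound and the baseline volatility $\sigma_{i,l}$. This infimal convolution is strongly convex. It is $C^1$ when the lower bounds are small, because the ranges of the two marginal costs then overlap. So (H2) holds.

Suppose that all volatility efforts are interior at some $x_*$. Then (S) holds as soon as $G_{12}G_{21}\ne0$ at $x_*$.

A smooth Markov equilibrium would solve $\partial_tu+f(\Gamma[u],\hat s(\Gamma[u]))+F(p,Du)=0$. Linearize the spatial operator at $G=G(x_*)$. At frequency $(\nu_1,\nu_2)$, its principal symbol has the eigenvalues
$$-\tfrac12\Big(\hat s_1\nu_1^2+\hat s_2\nu_2^2\pm\nu_1\nu_2\sqrt{G_{12}G_{21}\hat s_1'\hat s_2'}\Big).$$
For these costs, $\hat s_i'=\hat s_i/(2|G_{ii}|)$. One eigenvalue therefore has the wrong sign, at some frequencies, when
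$$G_{12}G_{21}>16\,G_{11}G_{22}.$$
Parabolic theory does not apply to these contracts, however short the horizon. Bressan and Shen (2004) found a similar loss of well-posedness in deterministic games. Theorem 3.1 covers all of these contracts.

## 7 Conclusion

We have solved a system of second-order BSDEs with full second-order coupling on an arbitrary horizon. The assumptions are (H1), (H2), bounded nondegenerate efforts, smooth contracts of the form (2.1), and a surplus at one terminal state. The solutions give exact subgame-perfect equilibria.

Condition (S) cannot simply be removed from the statement on multiplicity. With $\xi=0$ and no interaction in the costs, every equilibrium gives each firm its stand-alone value. We do not know whether existence alone holds without (S). We have also taken the contracts as given, and have not addressed the regulator's choice among contracts or among equilibria.

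## A Detailed proofs

### A.1 Proof of Proposition 2.2

(i) First take zero drift after $\tau$. Given a Brownian motion, construct the path one interval at a time, using the variance $\hat s(\Gamma_{\tau_k})$ until $\tau_{k+1}$. If the $\tau_k$ accumulate before $T$, finish with a fixed variance. The resulting law is in $\mathcal P$, so this accumulation has probability zero. Conversely, under any continuation with zero drift and variance $\hat s(\Gamma)$, the path is this same functional of its past and of the Brownian motion $\int\sigma^{-1/2}dX$. Girsanov's theorem adds or removes the bounded drift $\hat a(Z)$.

(ii) Put $L^i=\sum_j\int Z^{ij}(dX^j-a^jdt)$. After $\tau$,
$$dK^i=dL^i+\tfrac{\eta_i}2d\langle L^i\rangle-\Big\{H_i(Z,\Gamma)-\sum_jZ^{ij}a^j+k_i(a)-f_i(\Gamma,\sigma)\Big\}dt.$$
The term in braces is nonnegative when the other firms comply. It vanishes when firm $i$ complies as well. So $U_i(K^i)$ is a local supermartingale on $[\tau,T)$ in the first case, and a local martingale in the second. Now $K^i$ is a bounded process plus a stochastic integral with bounded integrand. Hence $\sup_t|U_i(K^i_t)|$ is integrable, and dominated convergence concludes. ∎

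### A.2 Proof of Proposition 4.3

Constants $C$ depend only on the model, the prices, $T$ and $\|g\|_\infty$.

**Step 1: payoffs under a prescribed variance.** Let $s:\overline D\to S$ be continuous. We claim that there is $u\in C(\overline D)$, lying in $W^{1,2}_{q,\rm loc}(D)$ for all $q<\infty$, such that
$$\partial_tu+f(\Gamma[u],s)+F(p,Du)=0\ \text{ in }D,\qquad u=\phi\ \text{ on }\partial D. \tag{A.1}$$

Replace $\hat a(Du+\zeta)$ inside $F$ by a measurable map $a:D\to A$. The $i$-th equation becomes linear in $e^{-\eta_iu_i}$, or in $u_i$ if $\eta_i=0$. It has continuous, uniformly elliptic leading coefficients and bounded lower-order coefficients. By linear theory (Lieberman, 1996, Chapter VII), it has a unique solution in the stated class. The maximum principle gives $|u_i|\le b(t)$.

The Krylov–Safonov estimate and boundary barriers give a modulus of continuity $\omega$ for $u$ on $\overline D$ that is independent of $a$ and $s$. On $[0,T]\times K$ they give a modulus $\omega_K$ that is also independent of the lateral data.

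By the interior $W^{1,2}_q$ estimates and uniqueness, the map $a\mapsto\hat a(Du+\zeta)$ is continuous and compact on $L^2(D;A)$. Schauder's fixed point theorem proves the claim.

**Step 2: the winning set and lotteries.** Let $R$ be the union of all relatively open winning sets. It is a countable union of such sets, so it is winning. It contains $\mathcal T\cap\{|y|_\infty<M\}$. Any relatively open set from which the state can be driven into $R$, within $\overline D\times[-M,M]^N$, is contained in $R$. Write $R(p)=\{y:(p,y)\in R\}$ and $U(y)=(U_i(y_i))_i$.

We claim that $U(R(p))$ is convex for $p\in D$. Take $y^0,y^1\in R(p)$ and define $y(\mu)$ by $U(y(\mu))=(1-\mu)U(y^0)+\mu U(y^1)$. Then $y_i''=\eta_i(y_i')^2$.

Start at a stopping time $\tau_0$ from a state within $\iota$ of $(p,y(\mu_0))$, where $0<\mu_0<1$. Put $\iota_k=2^{-k}\iota$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $|X-X_{\tau_k}|=\iota_k$ or $t-\tau_k=\iota_k^2$. On $[\tau_k,\tau_{k+1})$ set
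$$d\mu=\iota_k^{-1}dX^1,\qquad z=\iota_k^{-1}y'(\mu)\,\mathrm e_1^\top,\qquad\Gamma=0,$$
and stop when $\mu$ reaches $0$ or $1$. In $d(V-y(\mu))$, the stochastic integrals and the terms quadratic in $z$ cancel. The remaining drift is $O(\iota_k^{-1})$. So both $V-y(\mu)$ and $(t,X)$ move by $O(\iota)$ in total.

Fix a law in $\mathcal P$. By Doob's inequality, each ratio $(\tau_{k+1}-\tau_k)/\iota_k^2$ exceeds a fixed positive constant with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma, the unstopped process $\mu$ has infinite quadratic variation. Its drift has finite total variation. Hence it leaves $(0,1)$ after finitely many stages. At that time the state is within $O(\iota)$ of $(p,y^0)$ or $(p,y^1)$, so it is in $R$ when $\iota$ is small. This proves the claim.

Define the worst promises by $\ell_i(p)=M\wedge\inf\{y_i:y\in R(p)\}$. The claim has the following consequence for $p'\in D$.

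> **(A.2)** If $y'\notin R(p')$ lies on the boundary of an open ball contained in $R(p')$, with inward normal $\mathrm e_i$, then $\ell_i(p')=y'_i$.

Indeed, suppose $y^0\in R(p')$ has $y^0_i<y'_i$. In utility coordinates, prolong the segment from $y^0$ to $y'$ slightly beyond $y'$. It enters the ball, so convexity gives $y'\in R(p')$, a contradiction.

**Step 3: an inequality on the boundary of $R$.** For a function $\psi(t,x,y)$ put
$$\mathcal L^{z,s}\psi=\partial_t\psi+\tfrac12\sum_js_jD^2_{x,y}\psi[v_j,v_j]-D_y\psi\cdot\{f(J(p,z),s)+F(p,z)\},\qquad v_j=(\mathrm e_j,z\mathrm e_j).$$
Let $q'=(t',x',y')\notin R$, with $p'=(t',x')\in D$ and $|y'|_\infty<M$. Let $\psi$ be smooth, with $\psi(q')=0$ and with $n=D_y\psi(q')$ of length one. Suppose that all states near $q'$ with $\psi>0$ lie in $R$. Call $z$ *tangent* if $D_x\psi+z^\top n=0$ at $q'$. We claim that, for tangent $z$ and all $s\in S$,
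$$\mathcal L^{z,s}\psi(q')\le0\ \text{ if }n\notin\{\mathrm e_1,\dots,\mathrm e_N\},\qquad\min_{s_i}\mathcal L^{z,s}\psi(q')\le0\ \text{ if }n=\mathrm e_i. \tag{A.3}$$

For $\mu>0$, the implicit function theorem gives a smooth $w(x)$ with $w(x')=y'$, $Dw(x')=z$ and $\psi(t',x,w(x))=\mu|x-x'|^2$. Differentiating twice gives $n\cdot\partial_{jj}w(x')=2\mu-D^2\psi[v_j,v_j]$. Hence, at $q'$,
$$\partial_t\psi-n\cdot\{f(\Gamma[w],s)+F(p',z)\}=\mathcal L^{z,s}\psi-\mu\sum_js_j.$$
Suppose (A.3) fails, and take $\mu$ small. Lemma 4.1 gives $\gamma$ and $\theta>0$ such that $\partial_t\psi(q')+n\cdot\mathcal E[w](p,\gamma,\sigma)\ge\theta$ for all $\sigma$ and all $p$ near $p'$.

Start at time $\tau$ within $\iota^3$ of $q'$. Track $w$ with $\Gamma=\gamma$ until $|X-x'|=\iota$ or $t=t'+\iota^2$. During this time $V-w(X)=O(\iota^2)$, so Taylor's formula gives
$$\psi(t,X_t,V_t)\ge\mu|X_t-x'|^2+\theta(t-\tau)-O(\iota^3).$$
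For small $\iota$, the right side is positive at the stopping time. A neighbourhood of $q'$ can thus be driven into $R$, which contradicts $q'\notin R$.

**Step 4: regularization.** For $0<\delta<1$ put $\delta'=2M\delta$ and define
$$d(p,y)=1\wedge\min_{(p',y')\notin R}\Big\{|y-y'|+\frac{|p-p'|^2}{\delta^2}\Big\},\qquad\ell_i^\delta(p)=\max_{p'}\Big\{\ell_i(p')-\frac{|p-p'|^2}{\delta^2}\Big\},$$
where $p'$ ranges over $\overline D$. The maximum is attained, since $\ell_i$ is upper semicontinuous. For $p\in\overline D$ it is attained within $\delta'$ of $p$. The function $\ell_i^\delta$ is semiconvex, and Lipschitz on $\overline D$. By Alexandrov's theorem we may define, almost everywhere,
$$s^\delta=\hat s(\Gamma[\ell^\delta]).$$
By Lusin's theorem there is a continuous $s:\overline D\to S$ that equals $s^\delta$ outside a set $E$ of arbitrarily small measure.

Call $(p,y)$ *regular* if $p\in D$, $t>0$, $\operatorname{dist}(p,\partial D)>\delta'$, $|y|_\infty<M-1$, and $y\in R(p'')$ for every $p''\in\overline D$ with $|p''-p|\le\delta'$. Regular points form an open set. Near such a point, the relevant values of $|y-y'|$ are bounded away from zero, so $d$ is locally semiconcave. Moving down from $y$ in the $i$-th coordinate, in the fibre over the maximizer that defines $\ell_i^\delta(p)$, gives
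$$d(p,y)\le y_i-\ell_i^\delta(p). \tag{A.4}$$

We claim that at almost every regular point, for every $z$,
$$\mathcal L^{z,s(p)}d\le C_1(1+|z|)(\delta+|\nu|)+C_1|\nu|^2+C_\delta\mathbf 1_E(p),\qquad\nu:=D_xd+z^\top D_yd. \tag{A.5}$$
Here $C_1$ is a constant of the type $C$, and $C_\delta$ does not depend on $s$ or $E$.

On $\{d=1\}$ all derivatives vanish almost everywhere. So let $q=(p,y)$ be a point of twice differentiability with $d<1$, and let $q'=(p',y')$ be a minimizer. Then $|p-p'|<\delta$ and $n:=D_yd=(y-y')/|y-y'|$.

If $q'+k$ is a state outside $R$, then $d(q+k)\le d(q)$. Step 3 therefore applies to
$$\psi(q'+k)=Dd(q)\cdot k+\tfrac12D^2d(q)[k,k]-\mu|k|^2.$$
Let $\mu\downarrow0$, and move the coefficients from $p'$ to $p$. We find that (A.3) holds for $d$ at $q$, with $0$ replaced by $C\delta(1+|z|)$. This proves (A.5) for tangent $z$, unless $n=\mathrm e_i$ for some $i$.

If $n=\mathrm e_i$, then (A.2) gives $\ell_i(p')=y_i'$, so equality holds in (A.4). Almost everywhere on this equality set, the two sides of (A.4) have the same first and second derivatives. Tangency then says that row $i$ of $z$ is $D_x\ell_i^\delta$. The part of $\mathcal L^{z,s}d$ that depends on $s_i$ is $c_i(s_i)-\frac12\Gamma[\ell^\delta]_{ii}s_i$, which is minimized at $s_i^\delta(p)$. This proves (A.5) for tangent $z$ outside $E$. On $E$, the Lipschitz and semiconvexity bounds for $\ell_i^\delta$ give $\mathcal L^{z,s}d\le C_\delta$.

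For general $z$, the matrix $z'=z-n\nu^\top$ is tangent. Since $d$ is 1-Lipschitz in $y$ and $|n|=1$, we have $D^2d[(0,n),\cdot]=0$. The second-order terms are thus the same for $z$ and $z'$. The terms $J$ and $F$ change by at most $C(1+|z|)|\nu|+C|\nu|^2$. This completes the proof of (A.5).

**Step 5: comparison.** Let $u$ solve (A.1) for the function $s$ just chosen. Put $D'=\{p\in D:\operatorname{dist}(p,\partial D)>2\delta'\}$. From $p\in D'$ with $t>0$, run a weak solution of $dX^j=\sqrt{s_j(t,X)}\,dW^j$ until $(t,X_t)$ leaves $D'$, at a point $\bar p$. Call its law $P$.

By the Itô–Krylov formula, with $z_t=Du(t,X_t)$,
$$du(t,X_t)=z_t\,dX_t-\{f(J,s)+F\}\,dt.$$
Each component is bounded, and its drift is at most $C(1+\sum_j(z^{ij}_t)^2)$ in absolute value. The usual exponential estimate then bounds the BMO norm of $\int z\,dX$ by $C$.

Assume that $(p'',u(p'')+v)$ is regular for all small $v$ and all $p''\in\overline{D'}$ with $t''\ge t$. Put $\Theta(a)=1-e^{-2C_1a/\underline s}$. Apply Itô's formula to mollifications of $\Theta(d)$ along $(t,X_t,u(t,X_t)+v)$.

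By Krylov's estimate (Krylov, 1980, Chapter 2) and Fubini's theorem, for almost every $v$ this process spends no time in a given null set. The mollified gradients are bounded and converge almost everywhere. The mollified Hessians are bounded above, and their upper limit is at most the Alexandrov Hessian almost everywhere. By Fatou's lemma, Itô's formula holds in the limit as an upper bound for the increment of $\Theta(d)$.

The concavity of $\Theta$ absorbs the term $C_1|\nu|^2$ in (A.5). To absorb $C_1(1+|z|)|\nu|$, let $\tilde P$ be the Girsanov transform of $P$ under which $X$ has drift $-C_1(1+|z_t|)\nu_t/|\nu_t|$, with $0/0=0$. Its kernel has BMO norm at most $C$. Its density is therefore bounded in $L^q(P)$ for a fixed $q>1$ (Kazamaki, 1994, Theorem 3.1). Hölder's inequality, the BMO moment bounds and Krylov's estimate now give
$$\Theta\big(d(p,u(p)+v)\big)\ge\mathbb E^{\tilde P}\,\Theta\big(d(\bar p,u(\bar p)+v)\big)-\mathrm{err},\qquad\mathrm{err}=C\delta+C_\delta'|E|^{\alpha}. \tag{A.6}$$
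Here $\alpha>0$ is fixed, and $C_\delta'$ does not depend on $s$, $E$, $p$ or $v$. So the error can be made arbitrarily small by choosing first $\delta$ and then $E$.

Suppose also that $x\in K$ and $4\delta'<\operatorname{dist}(K,\partial B)$. Let $\mathcal A$ be the event that $\bar p$ lies on the face $t=T-2\delta'$. It occurs whenever $X$ stays within $\operatorname{dist}(K,\partial B)/2$ of $x$, so $P(\mathcal A)$ is bounded below. The relative entropy of $P$ with respect to $\tilde P$ is at most $C$, so $P(\mathcal A)\log(1/\tilde P(\mathcal A))\le C+\log2$. Hence
$$\tilde P(\mathcal A)\ge c_K>0, \tag{A.7}$$
where $c_K$ does not depend on $\phi$, $\mathcal T$, $\delta$ or $s$.

**Step 6: backward induction.** Choose $\varepsilon_*\in(0,\varepsilon]$ such that $\mathcal T$ contains the $\varepsilon_*$-neighbourhood of the graph of $\phi$. Put $\theta=\varepsilon_*/20$ and
$$\varrho(p)=\operatorname{dist}(u(p),\mathbb R^N\setminus R(p))\ge d(p,u(p)).$$

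There is $h>0$, independent of $\delta$, $s$ and $t_1$, such that
$$\varrho\ge\varepsilon_*/4\text{ on }\{t\ge t_1\}\quad\Longrightarrow\quad\varrho\ge\theta\text{ on }\{t>t_1-h\}. \tag{A.8}$$
To see this, approximate $u(t_1,\cdot)$ within $\theta$ by a smooth $w$ whose derivatives are bounded in terms of $\omega$ and $\theta$. Start with $t_1-h<t<t_1$ and $|y-u(p)|<\theta$. Track $w$ with $\Gamma=0$ until time $t_1$, or until $X$ hits $\partial B$. At that time $|V-u|\le3\theta+2\omega(h)+O(h)$, which is less than $\varepsilon_*/4$ for small $h$. So the state is in $R$, and (A.8) follows.

Now choose $\delta$ so that $\delta'<h/2$, $4\delta'<\operatorname{dist}(K,\partial B)$ and $3\delta'+\omega(2\delta')<\theta/2$. Decreasing $\delta$ and then choosing $E$, arrange also that
$$\mathrm{err}\le\min\{\Theta(\varepsilon_*/2)-\Theta(\varepsilon_*/4),\ c_K\Theta(\varepsilon/2)/2\}.$$
For $|v|<\theta/2$, the hypotheses on $\mathcal T$ give $d(p,u(p)+v)\ge\varepsilon_*/2$ on $\overline D\setminus D'$. They also give $d(p,u(p)+v)\ge\varepsilon/2$ when $t\ge T-2\delta'$.

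The premise of (A.8) holds for $t_1=T$. Suppose it holds for some $t_1$. By its conclusion, the regularity assumed in Step 5 holds for positive $t\ge t_1-h/2$. Letting $v\to0$ in (A.6) gives $d(p,u(p))\ge\varepsilon_*/4$ there. This extends to $t=0$ by continuity when needed. So the premise holds for $(t_1-h/2)^+$. After finitely many steps it holds on $\overline D$.

Finally, for $x\in K$, (A.6) and (A.7) give $\Theta(d(p,u(p)))\ge c_K\Theta(\varepsilon/2)/2$. Hence $\varrho(p)\ge\kappa\varepsilon$, with $\kappa$ depending only on $c_K$ and $C_1/\underline s$. ∎

### A.3 Proof of Lemma 5.1

Let $L$ be a Lipschitz constant of the maps $\hat s_i$. Define the surplus $\Delta_i(\gamma,s)=f_i(\gamma,s)-m_i(\gamma)$. It is concave in $s$, and it is nonnegative whenever $s_i=\hat s_i(\gamma_{ii})$. Fix $\iota>0$ such that every $c_i'$ varies by at most $\lambda/(4L)$ on intervals of length $2\iota$.

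**Removing feedback loops.** Fix $G^0\in\mathcal K$ and write $\hat s=\hat s(G^0)$. Call firm $j$ *free* if $G^0_{jj}=2c_j'(\hat s_j)$. Otherwise call it *locked*; its best response is then constant near $G^0$.

Let $I^0=\{i:\Delta_i(G^0,\hat s)>0\}$. If $i\notin I^0$, $j\ne i$ and $G^0_{ij}\ne0$, then $\hat s_j$ is the endpoint of $S_j$ that is worst for $i$.

On the free firms outside $I^0$, draw an edge $i\to j$ when $i\ne j$ and $G^0_{ij}\ne0$. Let $I^1$ be the set of firms that lie on a directed cycle. Move the variance of every $j\in I^1$ inward by the same small amount $\iota'$. A firm $i\in I^1$ gains
$$\tfrac{\iota'}2\sum_{j\in I^1\setminus\{i\}}|G^0_{ij}|>0$$
from the other moves. It loses only $o(\iota')$ from its own move, because it is free. So for small $\iota'<\iota$, every firm in $I=I^0\cup I^1$ has a positive surplus.

Let $I'$ be the set of free firms outside $I$. It contains no cycle, so the matrix $(|G^0_{ij}|\mathbf 1_{i\ne j})_{i,j\in I'}$ is nilpotent. For $\gamma$ near $G^0$, define a profile by freezing the variances of the firms in $I$ at the values just found, while every other firm plays $\hat s_j(\gamma_{jj})$.

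By continuity and compactness, $\mathcal K$ is covered by open sets $O_1,\dots,O_{\bar k}$, with associated sets $I_k,I_k'$ and profiles $s^k(\gamma)$. For some $\theta>0$ and all $\gamma\in O_k$:

* $\Delta_i(\gamma,s^k(\gamma))\ge\theta$ for $i\in I_k$, and $|s^k(\gamma)-\hat s(\gamma)|_\infty\le\iota$;
* $\hat s_j(\gamma_{jj})$ is constant on $O_k$ for $j\notin I_k\cup I'_k$;
* the matrix $(|\gamma_{ij}|\mathbf 1_{i\ne j})_{i,j\in I_k'}$ has spectral radius less than $\lambda/(2L)$.

**Gluing.** Take a Lipschitz partition of unity $(\chi_k)$ on $\mathcal K$, with $\chi_k$ compactly supported in $O_k$. Let $\mu_j(G)$ be the minimum of $1$ and of the numbers $(2-2\bar k\chi_k(G))^+$ over those $k$ with $j\notin I'_k$. Define
$$\mathsf s(G,\gamma)=\sum_k\chi_k(G)\,s^k(\tilde\gamma),\qquad\tilde\gamma_{ij}=G_{ij}+\mu_i(G)(\gamma_{ij}-G_{ij}).$$
Take $\delta$ so small that $\gamma,\tilde\gamma\in O_k$ whenever $\chi_k(G)>0$.

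**Proof of (a).** By concavity, $\Delta_j(\gamma,\mathsf s)\ge\sum_k\chi_k\Delta_j(\gamma,s^k(\tilde\gamma))$. The surpluses with $j\in I_k$ are at least $\theta-O(\delta)$. The others are at least $-O(\delta)$, and they are nonnegative if $\hat s_j(\tilde\gamma_{jj})=\hat s_j(\gamma_{jj})$.

If this equality fails, then $\mu_j<1$. So some $k$ has $j\notin I_k'$ and $\chi_k>1/(2\bar k)$. Since $\hat s_j$ is not constant on $O_k$, we must have $j\in I_k$. The sum is then at least $\theta/(2\bar k)-O(\delta)$. In both cases it is nonnegative for small $\delta$.

**Proof of (b).** Put $P_{ij}(G)=L\mu_j(G)|G_{ij}|\mathbf 1_{i\ne j}$. For each $G$, some $k$ has $\chi_k(G)\ge1/\bar k$, and the columns of $P$ outside $I'_k$ then vanish. So $P(G)$ has spectral radius less than $\lambda/2$. The weights $w=\sum_{m\ge0}(2P/\lambda)^m\mathbf 1$ are continuous and at least one. They satisfy $Pw\le\lambda w/2$ and do not depend on $\delta$.

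Write $s=\mathsf s(G,\gamma)$ and $s'=\mathsf s(G,\gamma')$. Then $|s_j-s'_j|\le L\mu_j|\gamma_{jj}-\gamma'_{jj}|$, and
$$\Psi(G,\gamma)-\Psi(G,\gamma')=\tfrac12(\gamma-\gamma')(s-\mathsf s(G,G))+f(\gamma',s)-f(\gamma',s').$$
If $s_i\ne s_i'$, some number $\beta$ within $\delta$ of $G_{ii}$ satisfies $\beta=2c_i'(\hat s_i(\beta))$. For small $\delta$, both $s_i$ and $s_i'$ are within $2\iota$ of $\hat s_i(\beta)$. Hence $|\frac12\gamma'_{ii}-c_i'|\le\delta+\lambda/(4L)$ between them. It follows that
$$|\Psi_i(G,\gamma)-\Psi_i(G,\gamma')|\le\sum_jP_{ij}|\gamma_{jj}-\gamma'_{jj}|+\tfrac\lambda4|\gamma_{ii}-\gamma'_{ii}|+O(\delta)|\gamma-\gamma'|.$$
This gives (b) for small $\delta$. ∎

### A.4 Proof of Proposition 5.2

**The equation.** No nonzero linear combination of the functions $f_i(\gamma,\cdot)$ is constant, because the $c_i$ are strictly convex. So $\operatorname{co}f(\gamma,S)$ is a convex body. By (S), $\mathcal V(G(x_*))$ has an interior point $v_*$. The support function of this body and the $m_i$ are Lipschitz in $\gamma$. Hence, for some $\theta>0$, the closed ball of radius $2\theta$ about $v_*$ lies in $\mathcal V(\gamma)$ for all $\gamma$ in an open neighbourhood $O$ of $G(x_*)$.

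Take a smooth $\beta:\mathbb R^N\to[0,\frac12]$ that equals $\frac12$ near $x_*$ and has compact support in $G^{-1}(O)$. Apply Lemma 5.1 to the closure of the range of $G$, with $\lambda$ to be fixed below. We solve
$$\partial_tu+F(p,Du)+(1-\beta)f\big(\Gamma[u],\mathsf s(G(x),\Gamma[u])\big)+\beta v_*=0,\qquad u(T,\cdot)=g, \tag{A.9}$$
with $\Gamma[u]$ uniformly close to $G$. The proposition then follows from Lemma 5.1(a) and the convexity of $\mathcal V$.

Put $\alpha_j(x)=(1-\beta)\mathsf s_j(G,G)$. This is a Lipschitz function with values in $[\underline s/2,\overline s]$. Equation (A.9) reads $\partial_tu+\frac12\sum_j\alpha_j\partial_{jj}u=-\varphi[u]$, where
$$\varphi[u]=(1-\beta)\Psi(G,\Gamma[u])+\tfrac12J(p,Du)\alpha+F(p,Du)+\beta v_*.$$

**A linear estimate.** On $[T-h,T]\times\mathbb R^N$ define the weighted Hölder seminorms
$$[\varphi]_i=\sup_{p\ne p'}\frac{|\varphi(p)-\varphi(p')|}{w_i(G(x))\,(|x-x'|+|t-t'|^{1/2})^{1/2}}.$$
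Let $\|\cdot\|$ be the usual parabolic Hölder norm of order $2+\frac12$. Let $v$ be the bounded solution of $\partial_tv+\frac12\sum_j\alpha_j\partial_{jj}v=\varphi$, where both $v$ and $\varphi$ vanish at $T$. Then, for all sufficiently small $h$,
$$[D^2v]_i\le C_*[\varphi]_i,\qquad C_*=C_*(N,\underline s,\overline s). \tag{A.10}$$

Indeed, the ordinary Schauder estimate (Lieberman, 1996, Chapter IV) gives $\|v\|=O([\varphi]_i)$. Multiply $v$ by a cutoff supported in a ball on which $\alpha$ and $w_i\circ G$ are almost constant, and apply the constant-coefficient Schauder estimate. The term due to the oscillation of $\alpha$ is absorbed. The remaining error terms, and the quotients for distant pairs of points, are $O(h^{1/4}[\varphi]_i)$, because $v$ and $\varphi$ vanish at $T$. This proves (A.10).

Since $C_*$ does not depend on the selection, we may fix $\lambda=1/(2C_*)$.

**The fixed point.** Let $\mathcal B$ be the set of $\bar u$ such that $\bar u(T,\cdot)=g$, $\max_i[D^2\bar u_i]_i\le b_1$ and $\|\bar u\|\le b_2$. Map $\bar u$ to the bounded solution $u$ of the linear equation with right side $-\varphi[\bar u]$ and terminal value $g$.

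As $h\to0$, uniformly over $\mathcal B$, we have $\Gamma[\bar u]\to G$ in the supremum norm and $D\bar u\to Dg$ in the Hölder norm of order $\frac12$. Use Lemma 5.1(b) for nearby pairs of points, and boundedness for distant pairs. For $h$ small, depending on $b_2$, this gives
$$[\varphi_i[\bar u]]_i\le\lambda b_1+C',$$
with $C'$ independent of $b_1$ and $b_2$.

The terminal value of $\varphi[\bar u]$ is a fixed bounded Lipschitz function. Subtract from $u$ the solution that corresponds to this fixed function and to $g$, and apply (A.10). We obtain $[D^2u_i]_i\le b_1/2+C''$ and $\|u\|\le C''(1+b_1)$. Choosing $b_1$, then $b_2$, then $h$, makes $\mathcal B$ nonempty and invariant.

The set $\mathcal B$ is convex. It is compact for locally uniform convergence of functions and their first two spatial derivatives. The map is continuous for this topology, by uniqueness of bounded solutions. The Schauder–Tychonoff theorem gives a solution of (A.9). ∎

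### A.5 Proof of Proposition 5.3

Write $V_t=u(t,X_t)-\rho(t,X_t)\,n_t$ and choose $z=Du-n\,D\rho^\top$. By Itô's formula, the dynamics of $V$ hold if $n$ solves the pathwise ordinary differential equation
$$\rho\,\dot n=-\mathcal E[u-\rho n](p,\Gamma,\sigma),$$
where $n$ is held constant inside $\mathcal E$. The right side is locally Lipschitz in $n$. We must keep $|n|\le1$.

Let $|n|=1$ and choose $s$ as follows.

* If $n\notin\{\mathrm e_1,\dots,\mathrm e_N\}$, let $s$ minimize $n\cdot f(\Gamma[u],\cdot)$.
* If $n=\mathrm e_i$, let $s_i=\hat s_i(\Gamma[u-\rho n]_{ii})$. For $j\ne i$, let $s_j$ minimize $\Gamma[u]_{ij}s_j$. Then $f_i(\Gamma[u],s)\le m_i(\Gamma[u])$.

In both cases, Proposition 5.2 gives $n\cdot(v(p)-f(\Gamma[u],s))\ge\theta\,\mathbf 1_{\{|x-x_*|\le r_0\}}$. Suppose $|D\rho|\le1$. Since $Du$ is bounded, Lemma 4.1 provides $\gamma$ such that, for all $\sigma$,
$$n\cdot\mathcal E[u-\rho n](p,\gamma,\sigma)\ge\theta\,\mathbf 1_{\{|x-x_*|\le r_0\}}+\mathcal M\rho, \tag{A.11}$$
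where
$$\mathcal M\rho=\partial_t\rho+\tfrac12\min_{s\in S}\sum_js_j\partial_{jj}\rho-C_2|D\rho|$$
and $C_2$ does not depend on $\Lambda$. For $T-t\le1$, direct differentiation gives
$$\mathcal M\rho\ge\frac{\Lambda\rho}{(T-t)^2}\Big\{(2\underline s\Lambda-1)|x-x_*|^2-2C_2|x-x_*|-1-N\overline s\Big\}.$$
For large $\Lambda$, this is positive whenever $|x-x_*|\ge r_0$. As $t\uparrow T$, the function $\rho$ and its derivatives tend to zero uniformly. After decreasing $h$, we therefore have $|D\rho|\le1$ and $\mathcal M\rho>-\theta$ everywhere. So the right side of (A.11) is positive everywhere.

Consequently, every point $(p,n)$ with $T-h<t<T$ and $|n|\le1$ has a matrix $\gamma$ and a neighbourhood of one of two kinds. Either $|n|<1$ throughout the neighbourhood, or $n\cdot\dot n<0$ throughout it for all $\sigma$ when $\Gamma=\gamma$. Choose a locally finite countable cover by balls whose closed doubles lie in such neighbourhoods.

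At each switching time, take the first ball that contains the current point, and hold its matrix $\gamma$ until the point leaves the doubled ball. This keeps $|n|\le1$. Up to any time $T'<T$, a given path stays in a compact set and meets only finitely many balls. Along it, $\dot n$ is bounded and $X$ is uniformly continuous. Hence only finitely many switches occur before $T'$. ∎

## References

Abreu, D. (1988). On the theory of infinitely repeated games with discounting. *Econometrica* 56.

Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Aïd, R., Kemper, A. and Touzi, N. (2023). A principal-agent model for optimal incentives in renewable investments. arXiv:2302.12167.

Bayraktar, E. and Sîrbu, M. (2013). Stochastic Perron's method for Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optim.* 51.

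Bensoussan, A. and Frehse, J. (2000). Stochastic games for $N$ players. *J. Optim. Theory Appl.* 105.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Bressan, A. and Shen, W. (2004). Semi-cooperative strategies for differential games. *Internat. J. Game Theory* 32.

Buckdahn, R., Cardaliaguet, P. and Rainer, C. (2004). Nash equilibrium payoffs for nonzero-sum stochastic differential games. *SIAM J. Control Optim.* 43.

Chiusolo, A. and Hubert, E. (2024). A new approach to principal-agent problems with volatility control. arXiv:2407.09471.

Chiusolo, A., Hubert, E., Possamaï, D. and Touzi, N. (2026). Forcing and duality-corrected contracts for volatility control. arXiv:2607.27039.

Cvitanić, J., Possamaï, D. and Touzi, N. (2018). Dynamic programming approach to principal-agent problems. *Finance Stoch.* 22.

Élie, R. and Possamaï, D. (2019). Contracting theory with competitive interacting agents. *SIAM J. Control Optim.* 57.

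Feinstein, Z., Rudloff, B. and Zhang, J. (2022). Dynamic set values for nonzero-sum games with multiple equilibriums. *Math. Oper. Res.* 47.

Fudenberg, D., Levine, D. and Maskin, E. (1994). The folk theorem with imperfect public information. *Econometrica* 62.

Hamadène, S., Lepeltier, J.-P. and Peng, S. (1997). BSDEs with continuous coefficients and stochastic differential games. *Pitman Res. Notes Math.* 364.

Hubert, E. (2023). Continuous-time incentives in hierarchies. *Finance Stoch.* 27.

Jackson, J. and Tangpi, L. (2023). Quantitative convergence for displacement monotone mean field games with controlled volatility. arXiv:2304.04543.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.

Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.

Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Liu, G. (2020). Multi-dimensional BSDEs driven by $G$-Brownian motion and related system of fully nonlinear PDEs. *Stochastics* 92.

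Mou, C., Zhang, J. and Zhou, J. (2025). Second-order monotonicity conditions and mean field games with volatility control. arXiv:2503.10097.

Possamaï, D., Touzi, N. and Zhang, J. (2020). Zero-sum path-dependent stochastic differential games in weak formulation. *Ann. Appl. Probab.* 30.

Qiao, B. and Zhang, J. (2024). Set values of dynamic nonzero sum games and set valued Hamiltonians. arXiv:2408.09047.

Sannikov, Y. (2007). Games with imperfectly observable actions in continuous time. *Econometrica* 75.

Sannikov, Y. (2008). A continuous-time version of the principal-agent problem. *Rev. Econom. Stud.* 75.

Soner, H. M. and Touzi, N. (2002). Dynamic programming for stochastic target problems and geometric flows. *J. Eur. Math. Soc.* 4.

Soner, H. M., Touzi, N. and Zhang, J. (2012). Wellposedness of second order backward SDEs. *Probab. Theory Related Fields* 153.
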